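\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]

\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\Hmin}{\mcH_{\min}}
\newcommand{\Hmax}{\mcH_{\max}}
\newcommand{\Smin}{S_{\min}}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\title[Simulated annealing with landscape modification: a short proof]{A short proof of the convergence of simulated annealing with landscape modification}
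\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short and self-contained proof of Choi's convergence theorem for simulated annealing with landscape modification on a finite state space. The original proof invokes L\"owe's theory of annealing with a time-dependent energy, which is built on Sobolev inequalities. We instead kill the chain at the global minima and measure its law against Gibbs weights normalized at the top of the landscape. These weights grow under cooling, so the squared norm of the density satisfies $V'\leq-2\lambda V$ with no error term. We recover the theorem together with its explicit constants. The same inequality gives a stretched exponential tail for the hitting time of the global minima, under every logarithmic schedule above the clipped critical height.
\end{abstract}

\maketitle

\section{Introduction}

Given a Hamiltonian $\mcH$ on a finite set, simulated annealing looks for its global minima by running a Metropolis-Hastings chain at a decreasing temperature. The schedule $E/\ln(1+t)$ succeeds when $E$ exceeds the critical height of $\mcH$ \citep{HS88}; the exact criterion is due to \citet{H88}. Building on an idea of \citet{FQG97}, \citet{C20} flattens the landscape above a threshold $c$, which replaces the critical height by a clipped critical height $c^*$. The main convergence result of that paper, Theorem 4.2, is an explicit bound on the probability that the modified chain has not reached a global minimum by time $t$. That theorem is our subject. The results of \citet{C20} on the Curie-Weiss model are independent of it and are not treated here.

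The contributions of this paper are as follows.

\begin{enumerate}
\item \textbf{A short proof, with the original constants}. Theorem \ref{thm:main} contains \citet[Theorem 4.2]{C20}. We deduce it from two lemmas of a few lines each. One is the Cauchy--Schwarz inequality along a path, and the other is a single differentiation using Kolmogorov's forward equation. No result from the annealing literature is invoked.

\item \textbf{Stretched exponential tails for every $E>c^*$}. The explicit constants of \citet{C20} require $E>c^*+\max\mcH-c$, and the resulting bound decays no faster than a power of $t$. Our two lemmas cover every $E>c^*$ and give the tail $e^{-t^a}$ for each $0<a<1-c^*/E$.

\item \textbf{The position of the chain at time $t$}. Although the original theorem is stated for the hitting time, its proof bounds the probability of being outside the global minima at time $t$. Proposition \ref{prop:position}, which is not needed for the theorem, recovers this bound too.
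\end{enumerate}

The path estimate is that of \citet{HS88}. The use of non-decreasing invariant measures for inhomogeneous chains appears in \citet{DHZ19} and \citet{M24}. What we add is the observation that this monotonicity is automatic for annealing on the modified landscape and that, for the killed chain, it gives the whole theorem. Section \ref{subsec:connections} compares the argument with earlier ones.

\subsection{Notations}

We write $x_+=\max\{x,0\}$, $x\wedge y=\min\{x,y\}$ and $x\vee y=\max\{x,y\}$. Measures are row vectors and $\nu(g)=\sum_x\nu(x)g(x)$. A prime denotes a derivative in time.

\section{Metropolis-Hastings on the modified landscape}\label{sec:MH}

Let $Q$ be an irreducible transition matrix on a finite set $\mcX$, reversible with respect to a probability measure $\mu$, and put $\mu_{\min}:=\min_x\mu(x)$. Let $\mcH:\mcX\to\mathbb{R}$ be non-constant, with extreme values $\Hmin$ and $\Hmax$. The modification is specified by a function $f$ and a threshold $c$.

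\begin{assumption}\label{assump}
The function $f:[0,\infty)\to[0,\infty)$ is non-decreasing, $f(0)=0$, and $f(z)>0$ for $z>0$. The threshold satisfies $\Hmin\leq c\leq\Hmax$.
\end{assumption}

This is weaker than the hypothesis of \citet[Theorem 4.2]{C20}, where in addition $f$ is differentiable and $f(z)\geq z$ near $0$. We set
$$\Smin:=\arg\min\mcH,\qquad D:=\mcX\setminus\Smin,\qquad M:=\Hmax-\Hmin,\qquad b:=\Hmax-c.$$

\begin{definition}[\citealp{C20}]
At temperature $\epsilon\in(0,\infty]$, the modified Hamiltonian and its Gibbs distribution are
$$\mcH_\epsilon(x):=\int_{\Hmin}^{\mcH(x)}\frac{du}{f((u-c)_+)+\epsilon},\qquad
\pi^f_\epsilon(x):=\frac{\mu(x)e^{-\mcH_\epsilon(x)}}{Z_\epsilon},$$
where $Z_\epsilon$ is the normalizing constant and $\mcH_\infty=0$. The generator $M^f_\epsilon$ has jump rates
$$M^f_\epsilon(x,y):=Q(x,y)e^{-(\mcH_\epsilon(y)-\mcH_\epsilon(x))_+},\qquad x\neq y.$$
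\end{definition}

An edge is a pair $\ell=\{x,y\}$ of distinct states with $q(\ell):=\mu(x)Q(x,y)>0$. Write $(\nabla_\ell g)^2:=(g(x)-g(y))^2$ and $R:=\sum_\ell 1/q(\ell)$. The generator $M^f_\epsilon$ is reversible with respect to $\pi^f_\epsilon$, and its Dirichlet form is
\begin{equation}\label{eq:form}
\mcE_\epsilon(g):=-\pi^f_\epsilon(g\,M^f_\epsilon g)
=\frac1{Z_\epsilon}\sum_{\ell=\{x,y\}}e^{-(\mcH_\epsilon(x)\vee\mcH_\epsilon(y))}\,q(\ell)\,(\nabla_\ell g)^2 .
\end{equation}
The Dirichlet eigenvalue of $D$ and the spectral gap are, respectively,
$$\lambda_D(\epsilon):=\min_{g\neq0,\ g=0\text{ on }\Smin}\frac{\mcE_\epsilon(g)}{\pi^f_\epsilon(g^2)},\qquad
\lambda_2(\epsilon):=\min_{g\text{ non-constant}}\frac{\mcE_\epsilon(g)}{\Var_{\pi^f_\epsilon}(g)}.$$

For $\mathcal U:\mcX\to\mathbb R$, let $G(\mathcal U,x,y)$ be the minimum, over paths of edges from $x$ to $y$, of the largest value of $\mathcal U$ on the path. The critical height of $\mcH_\epsilon$ and the clipped critical height are
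\begin{align*}
L_\epsilon&:=\max_{x,y}\{G(\mcH_\epsilon,x,y)-\mcH_\epsilon(x)-\mcH_\epsilon(y)\},\\
c^*&:=\max_{x,y}\{(G(\mcH,x,y)\wedge c)-(\mcH(x)\wedge c)-(\mcH(y)\wedge c)\}+\Hmin .
\end{align*}
It is immediate that $0\leq c^*\leq c-\Hmin=M-b$.

\subsection{Connections with other proofs of convergence}\label{subsec:connections}

\subsubsection{Sobolev inequalities.}
The proof in \citet{C20} starts from the spectral gap theorem of \citet{HS88}. It bounds the time derivative of the energy, upgrades the gap to an $\ell^p$ Sobolev inequality, and then appeals to the density estimates of \citet{HS88} and \citet{L96}. We keep only the lower bound on the gap, which we prove in Lemma \ref{lem:path}.

\subsubsection{Poincar\'e inequalities.}
Annealing can also be analyzed through the spectral gap; see \citet{HKS89}, \citet{DM94} and \citet{S05}, and \citet{FG93} for time-dependent energies. The usual form of this argument is the shortest earlier route known to us. It follows the density of the chain with respect to the moving Gibbs distribution. The motion of that distribution creates a source term, which has to be estimated and then balanced against the gap in an inhomogeneous differential inequality. In Lemma \ref{lem:decay} the corresponding term has a favourable sign and is dropped. The killing also removes the need to center the density or to show that the chain is near equilibrium.

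\subsubsection{Non-decreasing environments.}
The estimate closest to Lemma \ref{lem:decay} is \citet[Theorem 1.8]{M24}, which adapts ideas of \citet{DHZ19}. It bounds the distance between two copies of a discrete-time chain whose invariant measures are non-decreasing. Such a bound shows that the starting point is forgotten, but does not say where the chain goes. Killing the chain supplies that information at no extra cost.

\subsubsection{Exit times.}
Exit times of annealing chains have been studied in much finer detail by \citet{Cat92}, \citet{Mic96} and \citet{CC98}, by means of the cycles of the landscape. We need only a tail bound, and use no decomposition into cycles.

\section{Discrete simulated annealing on the modified landscape}\label{sec:SA}

A cooling schedule is a function $\epsilon_t=1/\beta_t$, where $\beta:[0,\infty)\to[0,\infty)$ is non-decreasing and continuously differentiable. Let $(X_t)_{t\geq0}$ be the Markov chain with generator $M^f_{\epsilon_t}$ at time $t$, and let $\mP_x$ be its law when $X_0=x$. We write
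$$\pi_t:=\pi^f_{\epsilon_t},\qquad \tau:=\inf\{t\geq0:X_t\in\Smin\}.$$
Assumption \ref{assump} is in force throughout.

\subsection{Main results}

The first lemma concerns a fixed temperature, and the second an arbitrary schedule.

\begin{lemma}\label{lem:path}
Both $\lambda_D(\epsilon)$ and $\lambda_2(\epsilon)$ are at least $R^{-1}e^{-L_\epsilon}$. Moreover, for $0<\epsilon<\infty$,
$$\epsilon L_\epsilon\leq c^*+\rho(\epsilon),\qquad\text{where }\ \rho(\epsilon):=\int_0^b\frac{\epsilon\,du}{f(u)+\epsilon}\leq b,$$
and $\rho(\epsilon)\to0$ as $\epsilon\to0$.
\end{lemma}

\begin{lemma}\label{lem:decay}
For every cooling schedule, $x\in D$ and $t\geq0$,
$$\mP_x(\tau>t)^2\leq\frac{\pi_t(D)}{\mu(x)}\exp\Big\{M\beta_t-2\int_0^t\lambda_D(\epsilon_u)\,du\Big\}.$$
\end{lemma}

We now specialize to the logarithmic schedule with margin $\eta>0$,
\begin{equation}\label{eq:schedule}
\epsilon_t=\frac{c^*+\eta}{\ln(1+t)},
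\end{equation}
and recall the constants of \citet{C20}, where our $\eta$ and $\theta$ are called $\epsilon$ and $\overline\epsilon$. Let $C_2>0$ be \emph{any} constant such that
\begin{equation}\label{eq:C2}
\lambda_2(\epsilon)\geq C_2e^{-L_\epsilon}\quad\text{for all }\epsilon>0.
\end{equation}
By Lemma \ref{lem:path}, $C_2=1/R$ is one choice. The Sobolev exponent $p=2M/(M+b-\eta)$ of \citet{C20} is required to lie in $(2,\infty)$, which means that $b<\eta<b+M$. In this range, put
$$\theta:=\frac{p-2}{p}=\frac{\eta-b}{M},\quad
A:=\frac{e^{M/f(\delta)}}{C_2\,\mu_{\min}^{\theta}},\quad
B:=\frac{6M}{c^*+\eta},\quad
K:=\frac{4(1+2AB)}{1-e^{-B-1/(2A)}}.$$
Here $\delta:=\min\{\mcH(x)-c:\mcH(x)>c\}$, and the factor $e^{M/f(\delta)}$ is omitted if $c=\Hmax$. Note that $0<\theta<1$. About $A$ and $K$ we shall use only that $A\geq1/(C_2\mu_{\min}^\theta)$ and $K\geq4+AB$.

\begin{theorem}\label{thm:main}
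Let $\eta>0$ and $x\in D$. Under the schedule \eqref{eq:schedule}, the following hold.
\begin{enumerate}
\item\label{it:all} If $0<a<\eta/(c^*+\eta)$, then for all sufficiently large $t$,
$$\mP_x(\tau>t)\leq e^{-t^a}\sqrt{\pi_t(D)}.$$

\item\label{it:explicit} If $b<\eta<b+M$, then for all $t\geq e^{1/\theta}-1$,
$$\mP_x(\tau>t)\leq K^{\frac1{2\theta}}\sqrt{\pi_t(D)}.$$

\item\label{it:gibbs} With $\underline d:=\min_D\mcH$,
$$\mu(\Smin)\,\pi_t(D)\leq
\begin{cases}
e^{-(\underline d-\Hmin)/\epsilon_t},&\text{if }c\geq\underline d;\\[2pt]
\exp\big\{-\int_c^{\underline d}\frac{du}{f(u-c)+\epsilon_t}\big\},&\text{if }c<\underline d.
\end{cases}$$
If $c>\Hmin$, or if $f$ is differentiable at $0$, then $\pi_t(D)\to0$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

Items \eqref{it:explicit} and \eqref{it:gibbs} contain \citet[Theorem 4.2]{C20}, in which the bound on $\mP_x(\tau>t)$ is the larger quantity
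\begin{equation}\label{eq:choi}
\big(1+K^{\frac1{2\theta}}\big)\sqrt{\pi_t(D)}+\pi_t(D).
\end{equation}

\begin{rk}[On small margins]
Lemma 4.1 of \citet{C20} speaks of small $\eta>0$, but it also asserts $p>2$, that is, $\eta>b$. This restriction cannot be dropped from the bound \eqref{eq:choi}, which is undefined for $\eta=b$ and can fail for $\eta<b$. Take $\mcX=\{0,1\}$, $\mcH(x)=x$, $c=0$, $f(z)=z$, $\eta=1/2$ and $Q(0,1)=Q(1,0)=\alpha$. Then $\theta<0$, so \eqref{eq:choi} is at most $3\sqrt{\pi_t(D)}$, which tends to $0$ and does not depend on $\alpha$. Yet $\mP_1(\tau>t)=e^{-\alpha t}$ tends to $1$ as $\alpha\to0$ with $t$ fixed. Item \eqref{it:all} gives a valid statement for all margins. Small margins matter: the classical critical height is at most $c^*+b$, so only they improve on classical schedules.
\end{rk}

A variant of the proof controls the position of the chain.

\begin{proposition}\label{prop:position}
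Item \eqref{it:explicit} of Theorem \ref{thm:main} remains true with $\mP_x(X_t\in D)$ in place of $\mP_x(\tau>t)$. Moreover, for every $\eta>0$, we have $\mP_x(X_t\in D)\leq(1+o(1))\,\pi_t(D)$ as $t\to\infty$.
\end{proposition}

\subsection{Proof of Lemma \ref{lem:path}}

Fix $z\in\Smin$, so that $\mcH_\epsilon(z)=0$. Each state $y$ is joined to $z$ by a self-avoiding path $\gamma$ on which $\mcH_\epsilon\leq\mcH_\epsilon(y)+L_\epsilon$. By Cauchy--Schwarz and \eqref{eq:form},
$$(g(y)-g(z))^2\leq R\sum_{\ell\in\gamma}q(\ell)(\nabla_\ell g)^2\leq R\,Z_\epsilon\,e^{\mcH_\epsilon(y)+L_\epsilon}\,\mcE_\epsilon(g).$$
Multiplying by $\pi^f_\epsilon(y)$ and summing over $y$ gives $\pi^f_\epsilon\big((g-g(z))^2\big)\leq Re^{L_\epsilon}\mcE_\epsilon(g)$. The left side is at least the variance of $g$, and it equals $\pi^f_\epsilon(g^2)$ if $g$ vanishes on $\Smin$. Both eigenvalue bounds follow.

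Splitting the integral that defines $\mcH_\epsilon$ at the level $c$ shows that
$$(\mcH\wedge c)-\Hmin\leq\epsilon\mcH_\epsilon\leq(\mcH\wedge c)-\Hmin+\rho(\epsilon).$$
In the definition of $L_\epsilon$, use the upper bound along the path and the lower bound for the two subtracted terms. This gives $\epsilon L_\epsilon\leq c^*+\rho(\epsilon)$. Finally, $\rho(\epsilon)\to0$ by dominated convergence, since $f>0$ on $(0,\infty)$. \qed

\subsection{Proof of Lemma \ref{lem:decay}}

Normalize the Gibbs weights at the top of the landscape:
$$v_t(y):=\mu(y)\exp\Big\{\int_{\mcH(y)}^{\Hmax}\frac{du}{f((u-c)_+)+\epsilon_t}\Big\}.$$
Then $v_t$ is a multiple of $\pi_t$, it is \emph{non-decreasing} in $t$, and $\mu\leq v_t\leq e^{M\beta_t}\mu$. Put
$$m_t(y):=\mP_x(X_t=y,\ \tau>t),\qquad g_t:=\frac{m_t}{v_t},\qquad V(t):=\sum_y\frac{m_t(y)^2}{v_t(y)}=v_t(g_t^2).$$
On $\Smin$ we have $g_t=0$. On $D$, the forward equation and reversibility give $m_t'=m_tM^f_{\epsilon_t}=v_t\cdot(M^f_{\epsilon_t}g_t)$. Since $v_t'\geq0$,
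\begin{equation}\label{eq:key}
V'(t)=2\,v_t\big(g_t\,M^f_{\epsilon_t}g_t\big)-v_t'(g_t^2)\leq-2\lambda_D(\epsilon_t)\,V(t).
\end{equation}
As $V(0)\leq1/\mu(x)$, we get $V(t)\leq\mu(x)^{-1}\exp\{-2\int_0^t\lambda_D(\epsilon_u)\,du\}$. It remains to note that, by Cauchy--Schwarz,
$$\mP_x(\tau>t)^2=m_t(D)^2\leq v_t(D)\,V(t)\leq e^{M\beta_t}\,\pi_t(D)\,V(t).$$
\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{subsec:proofmain}

We begin with item \eqref{it:all}. Choose $a<a_1<\eta/(c^*+\eta)$. By Lemma \ref{lem:path}, for all large $u$,
\begin{equation}\label{eq:power}
\lambda_D(\epsilon_u)\wedge\lambda_2(\epsilon_u)\geq R^{-1}(1+u)^{-\frac{c^*+\rho(\epsilon_u)}{c^*+\eta}}\geq R^{-1}(1+u)^{a_1-1}.
\end{equation}
The integral in Lemma \ref{lem:decay} therefore grows at least like a positive multiple of $t^{a_1}$, while $M\beta_t$ is a multiple of $\ln(1+t)$. This proves item \eqref{it:all}.

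Item \eqref{it:explicit} is the same computation with the constants retained. Set
$$r_u:=e^{\theta M\beta_u}=(1+u)^{\theta B/6}.$$
Since $c^*+b=c^*+\eta-\theta M$, inequality \eqref{eq:C2} and Lemma \ref{lem:path} give, for $u>0$,
$$\lambda_2(\epsilon_u)\geq C_2e^{-(c^*+b)\beta_u}=\frac{C_2r_u}{1+u}=\frac{6C_2}{\theta B}\,r_u'.$$
From $c^*+\eta<2M$ we get $B>3$. Hence $t\geq e^{1/\theta}-1$ implies $r_t>e^{1/2}>3/2$, and there is $s\in(0,t)$ with $r_s=\frac23r_t$. Integrating over $[s,t]$ and using $ye^{-y}\leq1$, we obtain
\begin{equation}\label{eq:AB}
\frac1{\mu_{\min}}\exp\Big\{M\beta_t-\int_s^t\lambda_2(\epsilon_u)\,du\Big\}
\leq\Big(\frac{r_t\,e^{-2C_2r_t/B}}{\mu_{\min}^\theta}\Big)^{1/\theta}
\leq\Big(\frac{AB}2\Big)^{1/\theta}\leq K^{1/\theta}.
\end{equation}
By Lemma \ref{lem:decay}, it now suffices to show that $2\lambda_D(\epsilon_u)\geq\lambda_2(\epsilon_u)$ for $u\in[s,t]$. We may assume $\pi_t(D)\leq K^{-1/\theta}$, since otherwise the claimed bound exceeds $1$.

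For $0\leq u\leq t$, comparing integrands gives $0\leq\mcH_{\epsilon_t}-\mcH_{\epsilon_u}\leq M(\beta_t-\beta_u)$. In particular $Z_{\epsilon_u}\geq Z_{\epsilon_t}$, and so
\begin{equation}\label{eq:compare}
\pi_u(D)\leq e^{M(\beta_t-\beta_u)}\,\pi_t(D).
\end{equation}
For $u\in[s,t]$ the exponential factor is at most $(3/2)^{1/\theta}$, whence $\pi_u(D)\leq(3/8)^{1/\theta}\leq1/2$. If $g$ vanishes on $\Smin$, then $\pi_u(g)^2\leq\pi_u(D)\pi_u(g^2)$, so $\Var_{\pi_u}(g)\geq\frac12\pi_u(g^2)$. Thus $2\lambda_D(\epsilon_u)\geq\lambda_2(\epsilon_u)$, as required.

For item \eqref{it:gibbs}, observe that $Z_{\epsilon_t}\geq\mu(\Smin)$ and that, on $D$,
$$\mcH_{\epsilon_t}\geq I_t:=\int_{\Hmin}^{\underline d}\frac{du}{f((u-c)_+)+\epsilon_t}.$$
Hence $\mu(\Smin)\pi_t(D)\leq e^{-I_t}$, which implies both bounds. Under either of the additional hypotheses, $f((u-c)_+)\leq C(u-\Hmin)$ for some constant $C$ and all $u\geq\Hmin$ close to $\Hmin$. Therefore $I_t\to\infty$. \qed

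\subsection{Proof of Proposition \ref{prop:position}}

Let $P_{s,t}$ be the transition matrix of the chain from time $s$ to time $t\geq s$. We first show that
\begin{equation}\label{eq:position}
\mP_x(X_t\in D)\leq\pi_s(D)+\Big(\frac{\pi_t(D)}{\mu_{\min}}\exp\Big\{M\beta_t-2\int_s^t\lambda_2(\epsilon_u)\,du\Big\}\Big)^{1/2}.
\end{equation}
Write the law $\nu$ of $X_s$ as $\pi_s+(\nu-\pi_s)$.

For the first part, normalize the weights at the bottom of the landscape. The measure $w_u:=\mu e^{-\mcH_{\epsilon_u}}$ is non-increasing in $u$, equals $\mu$ on $\Smin$, and satisfies $w_uM^f_{\epsilon_u}=0$. The backward equation gives $\partial_u(w_uP_{u,t})=w_u'P_{u,t}\leq0$. So $(w_sP_{s,t})(\Smin)\geq w_t(\Smin)=w_s(\Smin)$, that is, $(\pi_sP_{s,t})(D)\leq\pi_s(D)$.

For the second part, repeat the proof of Lemma \ref{lem:decay} on $[s,t]$ with the signed measure $m_u:=(\nu-\pi_s)P_{s,u}$. It solves the forward equation on all of $\mcX$, and $g_u=m_u/v_u$ has $\pi_u$-mean zero. Thus \eqref{eq:key} holds with $\lambda_2$ in place of $\lambda_D$. The initial value is
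$$V(s)=\sum_y\frac{\nu(y)^2}{v_s(y)}-\frac1{v_s(\mcX)}\leq\frac1{\mu_{\min}},$$
and \eqref{eq:position} follows from $m_t(D)^2\leq e^{M\beta_t}\pi_t(D)V(t)$.

In the setting of item \eqref{it:explicit}, choose $s$ as in Section \ref{subsec:proofmain} and put $k:=1/(2\theta)>1/2$. Using $\pi_s(D)\leq\sqrt{\pi_s(D)}$, \eqref{eq:compare} and \eqref{eq:AB} in \eqref{eq:position}, we find
$$\mP_x(X_t\in D)\leq\big((3/2)^k+(AB/2)^k\big)\sqrt{\pi_t(D)}\leq(3+AB)^k\sqrt{\pi_t(D)},$$
because $y^k+z^k\leq(\sqrt y+\sqrt z)^{2k}\leq(2y+2z)^k$ for $y,z\geq0$. Since $3+AB\leq K$, the first claim is proved.

For arbitrary $\eta>0$, put $\kappa:=M/(c^*+\eta)$ and take $s=\sigma t$ with $\sigma\in(0,1)$ fixed. Inequality \eqref{eq:compare} holds for every schedule. With $u=s$ it gives $\pi_s(D)\leq\sigma^{-\kappa}\pi_t(D)$, and with $u=0$ it gives $\pi_t(D)\geq\mu(D)(1+t)^{-\kappa}$. By \eqref{eq:power}, the last term of \eqref{eq:position} decays faster than every power of $t$. Hence $\limsup_{t\to\infty}\mP_x(X_t\in D)/\pi_t(D)\leq\sigma^{-\kappa}$, and we let $\sigma\uparrow1$. \qed

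\end{document}
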